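# Unbiased noise-contrastive estimation: An exact finite-sample theory for the normalization constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling estimates a normalization constant without bias, but can be very inaccurate. Noise-contrastive estimation (NCE) is asymptotically efficient, but biased. We show that one does not have to choose. A ratio of two elementary symmetric polynomials of the pooled data and noise is the best unbiased estimator for every sample size, noise distribution and convex loss, and it has the asymptotic variance of NCE. Its risk can only decrease when data and noise become harder to classify, and we compute its worst case exactly. The logarithm of the constant has no unbiased estimator. We give an efficient estimator of it whose bias is at most $\frac12K\Delta^{T-1}$, where $T$ is the sample size, $\Delta$ the total variation distance between data and noise, and $K$ the larger of their Kullback–Leibler divergences. Neither the constant nor the exponent can be improved. For discrete Markov random fields, a related construction handles all parameters jointly.

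## 1 Introduction

Gutmann and Hyvärinen (2010) showed that the normalization constant of a model can be learned by discriminating data from noise. In their ICA experiment, this was more accurate than importance sampling. Importance sampling, however, is unbiased, and NCE is not. Here, we ask whether bias is the price of learning by comparison.

The problem is as follows. We observe data $\mathbf x_1,\dots,\mathbf x_T$ from $p_d=p_m^0/Z$ and draw noise $\mathbf y_1,\dots,\mathbf y_T$ from a density $p_n$ with the same support, all independently. Until Section 3.2, the function $p_m^0$ is given, and the target is $Z$ or $c=-\ln Z$. Let $f=p_m^0/p_n$, and let $f_1,\dots,f_{2T}$ be its values at the data and the noise. Importance sampling estimates $Z$ by the average of the $f(\mathbf y_t)$. The NCE estimate $\hat c$, which maximizes the likelihood of the class labels, solves

$$\sum_{i=1}^{2T}\frac{f_i}{f_i+e^{-\hat c}}=T. \tag{1}$$

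Both methods use only the values of $f$. Accordingly, an *estimator* is a possibly randomized function of the $f(\mathbf x_t)$ and $f(\mathbf y_t)$. It is *unbiased* if it has the correct mean for every pair $(p_m^0,p_n)$.

Eq. (1) also defines the acceptance ratio method (Bennett, 1976) and optimal bridge sampling (Meng & Wong, 1996). Its optimality (Kong et al., 2003) and the advantage of NCE over importance sampling (Riou-Durand & Chopin, 2018) are asymptotic results. Finite-sample upper and lower bounds were recently obtained by Micaletto (2026) and, for noise samples alone, by Block and Shetty (2026). Linked importance sampling (Neal, 2005) is an unbiased variant of bridge sampling. Rischard et al. (2018) estimate $\ln Z$ without bias, but need intermediate distributions and a random amount of simulation. To our knowledge, no exactly optimal estimator was known at a fixed sample size.

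Section 2 defines such estimators, establishes their properties, and discusses the choice of the noise. Section 3 treats the ICA model and Markov random fields. Section 4 concludes, and the proofs are in the Appendix.

## 2 Unbiased noise-contrastive estimation

### 2.1 Definition of the estimators

Let $e_k=\sum_{|I|=k}\prod_{i\in I}f_i$ be the elementary symmetric polynomials of $f_1,\dots,f_{2T}$, and let $b_j=\binom{2T}{T+j}/\binom{2T}{T}$. For $|j|\le T$, we estimate $Z^j$ by

$$\hat Z_j=\frac{e_{T+j}}{b_j\,e_T}.\qquad\text{In particular,}\quad \hat Z=\hat Z_1=\frac{T+1}{T}\,\frac{e_{T+1}}{e_T}. \tag{2}$$

For the logarithm, define

$$D(z)=\ln z+\sum_{0<|j|\le T}\frac{(-1)^{j+1}}{j}\,\frac{e_{T+j}}{e_T\,z^j}. \tag{3}$$

With $f_{(T)}\le f_{(T+1)}$ the two middle values among the $f_i$, we estimate $c$ by

$$\tilde c=-\tfrac12\left[D(f_{(T)})+D(f_{(T+1)})\right]. \tag{4}$$

There are no tuning parameters. Multiplying out $\prod_i(1+wf_i)$ gives all $e_k$ in $O(T^2)$ arithmetic operations. The alternating sum in Eq. (3) may require extended precision.

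### 2.2 Connection to supervised learning

Although Eq. (1) comes from a classifier, the class labels do not appear in it. It depends only on the *pooled sample*, that is, the multiset of the $f_i$. The reason is that, given the pooled sample, the probability that a set $I$ of $T$ points is the data equals

$$\frac{1}{e_T}\prod_{i\in I}f_i. \tag{5}$$

This involves nothing unknown, so the pooled sample is sufficient.

Let $P_k$ be the law of the pooled sample when it consists of $k$ data points and $2T-k$ noise points. Each data point contributes a factor $f_i/Z$ to the density relative to pure noise, and forgetting the labels averages over subsets. Thus $dP_k/dP_0=e_k/\big(\binom{2T}{k}Z^k\big)$, and

$$\frac{\hat Z_j}{Z^j}=\frac{dP_{T+j}}{dP_T}. \tag{6}$$

The ratio $\hat Z/Z$ is therefore the likelihood ratio of a second classification problem: deciding, without labels, whether one noise point has been replaced by a data point. The estimator is accurate precisely when this is difficult.

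### 2.3 Properties of the estimators

The first theorem describes unbiased estimation completely.

**Theorem 1 (Best unbiased estimation).** *Let $|j|\le T$.*

*(a) $\mathrm E\,\hat Z_j=Z^j$.*

*(b) If $\bar Z$ is any unbiased estimator of $Z^j$, its conditional mean given the pooled sample is $\hat Z_j$. Hence $\mathrm E\,\varphi(\hat Z_j)\le \mathrm E\,\varphi(\bar Z)$ for every convex $\varphi$ and every pair $(p_m^0,p_n)$.*

*(c) Only linear combinations of $Z^{-T},\dots,Z^T$, among functions of $Z$, have unbiased estimators.*

Thus $\hat Z$ dominates importance sampling, and linked importance sampling with independent draws, at every sample size. Domination for all convex losses is the order needed to compare pseudo-marginal samplers (Andrieu & Vihola, 2016).

By (c), every estimator of $c$ is biased. The bias of NCE is typically of order $1/T$. The next theorem shows how far it can be reduced. Let

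$$\Delta=\tfrac12\int|p_d-p_n|<1,\qquad K=\max\{\mathrm{KL}(p_d\|p_n),\,\mathrm{KL}(p_n\|p_d)\}.$$

**Theorem 2 (Smallest bias).** *(a) For every $T\ge1$ and every pair with $K<\infty$,*

$$|\mathrm E\,\tilde c-c|\le\tfrac12K\Delta^{T-1}. \tag{7}$$

*(b) Fix $T$, and suppose that an estimator satisfies (7) for all such pairs with some finite constant in place of $\frac12$. Then for every $\Delta_0\in(0,1)$ there is a sequence of pairs along which $\Delta\to\Delta_0$ and $\liminf|\mathrm{bias}|/(K\Delta^{T-1})\ge\frac12$.*

The minimax value of $|\mathrm{bias}|/(K\Delta^{T-1})$ is therefore exactly $\frac12$ for each $T$, and no bound with a higher power of $\Delta$ is possible. This optimality concerns bounds that hold for all $\Delta$ at once, as is appropriate when $\Delta$ is unknown. A small bias matters when many log-normalization constants are averaged, since random errors then cancel and biases need not.

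Removing the bias costs nothing asymptotically.

**Theorem 3 (Asymptotic normality).** *Fix the pair and let $T\to\infty$. Then $-\ln\hat Z=\hat c+O_P(1/T)$ and, if $K<\infty$, $\tilde c=\hat c+O_P(1/T)$. Both estimators of $c$ are thus asymptotically normal with the variance of NCE,*

$$\frac1T\left(\frac1H-2\right),\qquad H=\int\frac{p_d\,p_n}{p_d+p_n}.$$

### 2.4 Choice of the contrastive noise distribution

Gutmann and Hyvärinen suggested that the noise should make classification difficult. For general parameters, the most difficult noise, $p_n=p_d$, need not be the best (Chehab et al., 2022). Even for $c$, the finite-sample error of NCE is not monotone in the difficulty. If $T=1$, $Z=1$ and $f$ takes the values $R^{\pm1}$, the mean squared error of $\hat c$ is $2R\ln^2R/(1+R)^2$. This tends to zero as $R\to\infty$, that is, as classification becomes trivial.

For the estimators in Eq. (2), the suggestion is exactly right. Call $p_n'$ *harder* than $p_n$ if its Bayes error is at least as large for every class prior $\rho\in[0,1]$:

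$$\int\min\{\rho p_d,(1-\rho)p_n'\}\ \ge\ \int\min\{\rho p_d,(1-\rho)p_n\}. \tag{8}$$

**Theorem 4 (Harder noise is better).** *If $p_n'$ is harder than $p_n$, the corresponding estimators satisfy $\mathrm E\,\varphi(\hat Z_j')\le\mathrm E\,\varphi(\hat Z_j)$ for all $T$, all $|j|\le T$ and all convex $\varphi$.*

The worst case is then given by the easiest classification problem.

**Corollary 1 (Exact worst case).** *Let $0<\Delta<1$, and let $\varphi$ be continuous and convex on $[0,\infty)$ with $\varphi'(\infty)=\lim_{x\to\infty}\varphi(x)/x$. Over all pairs at total variation distance at most $\Delta$,*

$$\sup\ \mathrm E\,\varphi(\hat Z/Z)=\mathrm E\,\varphi\!\left(\frac{(T+1)\,L'}{T\,(L+1)}\right)+\varphi'(\infty)\,\Delta^{T+1}, \tag{9}$$

*where $L$ and $L'$ are independent $\mathrm{Bin}(T,1-\Delta)$ variables.*

By Theorem 1, Eq. (9) is the minimax risk of unbiased estimation. It also leads to simple bounds in which the dimension does not appear.

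**Corollary 2 (Mean absolute error).** *Let $\lambda=T(1-\Delta)$. For every pair and every $T$,*

$$\mathrm E\,|\hat Z/Z-1|\le2\sqrt{\Delta/\lambda}. \tag{10}$$

*There is a universal constant $C$ such that, for $\lambda\ge16$,*

$$\mathrm E\,|\tilde c-c|\le C\lambda^{-1/2}+CT(1+K)\,e^{-\lambda/24}. \tag{11}$$

Eq. (10) needs no moment condition. Eq. (11) shows that the small bias of $\tilde c$ is not obtained by balancing rare, very large errors.

## 3 Examples

### 3.1 ICA model

Consider the four Laplacian sources of Gutmann and Hyvärinen (2010), with the demixing matrix known and Gaussian noise of the same mean and covariance. In source coordinates,

$$f\propto\exp\sum_{i=1}^4\left(s_i^2/2-\sqrt2|s_i|\right).$$

This ratio is bounded away from zero, and $P(f(\mathbf x)>t)\ge\exp(-C\sqrt{\ln t})$ for large $t$. The minimum of $f$ over any fixed number of data points therefore has no finite moment of positive order. This has two consequences.

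First, the NCE estimate of $Z$ has infinite bias for every $T$. Indeed, Eq. (1) implies $e^{-\hat c}\ge[\min_tf(\mathbf x_t)\min_tf(\mathbf y_t)]^{1/2}$.

Second, every unbiased estimator of $Z$ has infinite variance. By Eq. (6), $\mathrm E\,\hat Z^2=Z\int\hat Z\,dP_{T+1}$. Comparing largest terms gives $\hat Z\ge f_{(T)}/\binom{2T}T$, and under $P_{T+1}$ the value $f_{(T)}$ is at least the minimum over the $T+1$ data points. So $\mathrm E\,\hat Z^2=\infty$, and Theorem 1(b) applies. Variance cannot rank unbiased estimators here, but other convex losses can.

The two divergences are $K=2\ln\pi-2<0.29$ and $8/\sqrt\pi-2-2\ln\pi<0.2241$. Pinsker's inequality gives $\Delta<0.335$. Hence

$$\mathrm E\,|\hat Z/Z-1|\le1.42/\sqrt T,\qquad|\mathrm E\,\tilde c-c|\le0.145\cdot0.335^{\,T-1}.$$

With twenty data points, the bias of $\tilde c$ is below $2\cdot10^{-10}$.

### 3.2 Markov random fields

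We now let all parameters be unknown. On a finite state space with $p_n>0$, consider

$$\ln p_m(\mathbf u;\theta)=\ln p_n(\mathbf u)+\theta\cdot\mathbf a(\mathbf u),\qquad\theta=(\alpha,c),\quad\mathbf a=(\mathbf g,1).$$

The data follow the normalized density $p_m(\cdot\,;\theta^\star)$. Assume that the vectors $\mathbf a(\mathbf u)$ lie in $\mathbb Z^d$ and generate it as a group. An example is a binary Markov random field with features $u_i$ and $u_iu_j$, contrasted with uniform noise.

Let $\mathbf S=\sum_t\mathbf a(\mathbf x_t)$. Let $N(\mathbf s)$ be the number of subsets of the $2T$ pooled points whose vectors $\mathbf a$ sum to $\mathbf s$. For $\mathbf v\in\mathbb Z^d$ with last coordinate $v_d$, define

$$R_{\mathbf v}=\frac{N(\mathbf S-\mathbf v)}{b_{v_d}\,N(\mathbf S)}.$$

**Theorem 5 (Joint estimation).** *Fix the model and $\mathbf v$, and let $\hat\theta$ be the NCE estimate. There is $\gamma>0$ such that, as $T\to\infty$,*

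$$\mathrm E\,R_{\mathbf v}=e^{\theta^\star\cdot\mathbf v}\big(1-O(e^{-\gamma T})\big),\qquad\ln R_{\mathbf v}=\hat\theta\cdot\mathbf v+O_P(1/T).$$

Taking unit vectors for $\mathbf v$ estimates each $e^{\alpha_i}$, and $e^c$, with exponentially small bias and the joint limit law of NCE. Dynamic programming gives the counts in time $T^{O(d)}$, so the method is practical only for few parameters. We do not claim exact optimality in this setting.

## 4 Conclusion

Bias is not the price of learning a normalization constant by comparison. Up to $O_P(1/T)$, NCE is the conditional mean of importance sampling given the pooled sample. This conditional mean is the best unbiased estimator, and it improves as classification becomes harder. For the logarithm, some bias is unavoidable, and its minimax value is exponentially small and known exactly. Corresponding results for unknown parameters in continuous models remain open.

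Several ingredients come from earlier work. Eq. (5) is the likelihood of conditional logistic regression (Gail et al., 1981), and the irrelevance of the labels is emphasized by Kong et al. (2003). The uniqueness argument is that of Halmos (1946). With a single data point, $\hat Z_{-1}$ is the reciprocal of the pooled mean, as in the unbiased ratio estimator of Midzuno (1951). Ratios of coefficients are classical for power series distributions (Roy & Mitra, 1957), and nearly unbiased logarithms of counts appear in entropy estimation (Grassberger, 1988). Finally, the comparison of $P_T$ with $P_{T+1}$ is studied as privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021), from which we take the idea of splitting off a common mixture component. By Eq. (6), the privacy loss in that problem is the error of $\ln\hat Z$.

## Appendix: Proofs

Let $q$ and $p$ be the laws of $f(\mathbf y)$ and $f(\mathbf x)$, so that $dp=(f/Z)\,dq$. Every law $q$ on $(0,\infty)$ with finite mean $Z$ arises from some pair.

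### A.1 Proof of Theorem 1

Part (a) follows by integrating Eq. (6).

For (b), average $\bar Z$ over its randomization, over the labels using Eq. (5), and over the order within each class. The result is a symmetric function of $f_1,\dots,f_{2T}$ that does not depend on $q$. Its difference $F$ from $\hat Z_j$ has mean zero, so $\int Fe_T\,dq^{\otimes2T}=0$ for all $q$.

For $q$ on a given finite set, this integral is a homogeneous polynomial in the weights of $q$. Its coefficients are positive multiples of the values of $F$ at multisets from that set. The polynomial vanishes for all positive weights, so $F=0$. Jensen's inequality completes (b).

For (c), let $q$ be supported on two given points. Its weights are affine in $Z$, and those of $p$ are affine in $1/Z$. For $Z$ between the two points, the mean of any estimator is therefore a linear combination of $Z^{-T},\dots,Z^T$. The two points are arbitrary, and combinations that agree on an interval coincide. ∎

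### A.2 Proof of Theorem 2

**(a)** Multiplying $f$ by a constant shifts $\tilde c$ and $c$ equally, so assume $Z=1$. By Theorem 1 and $b_j=b_{-j}$,

$$\mathrm E\,D(1)=\sum_{j\neq0}(-1)^{j+1}b_j/j=0.$$

Differentiating Eq. (3) gives

$$zD'(z)=\sum_{|j|\le T}(-1)^j\frac{e_{T+j}}{e_Tz^j}=\frac{(-1)^T\prod_i(z-f_i)}{z^Te_T}. \tag{12}$$

Let $J(z)=\#\{i:f_i>z\}-T$. Away from the $f_i$, the sign of (12) is $(-1)^{J(z)}$. Let $w(j)$ equal $1$, $\frac12$ or $0$ according as $j>0$, $j=0$ or $j<0$. Since $z<f_{(T+1)}$ means $J\ge0$, and $z<f_{(T)}$ means $J\ge1$,

$$-\tilde c-D(1)=\int_1^\infty w(J(z))\,D'(z)\,dz-\int_0^1w(-J(z))\,D'(z)\,dz. \tag{13}$$

Put $A(z)=\int(f-z)_+\,dq$ and $B(z)=\int(z-f)_+\,dq$. The density $dP_T/dP_0=e_T/\binom{2T}T$ cancels the factor $e_T$ in (12), after which the expectation factorizes:

$$\mathrm E\big[|zD'(z)|;\ J(z)=j\big]=b_j\,z^{-T}A^{T+j}B^{T-j}. \tag{14}$$

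We have $B-A=z-1$. For $z>1$, it holds that $A<B\le z$ and $A\le\Delta$, so

$$\int_1^\infty\Big(\frac{AB}z\Big)^T\frac{dz}z\le\Delta^{T-1}\int_1^\infty A\,\frac{dz}z=\Delta^{T-1}\int_{f>1}(f\ln f-f+1)\,dq\le K\Delta^{T-1}.$$

For $z<1$, it holds that $B<A\le1$ and $B/z\le\Delta$, so

$$\int_0^1\Big(\frac{AB}z\Big)^T\frac{dz}z\le\Delta^{T-1}\int_0^1B\,\frac{dz}{z^2}=\Delta^{T-1}\int_{f<1}(f-1-\ln f)\,dq\le K\Delta^{T-1}.$$

Since $b_j\le1$, these bounds justify Fubini's theorem in (13), and they give

$$\mathrm E\,|\tilde c+D(Z)|\le(2T+1)K\Delta^{T-1}. \tag{15}$$

Keeping the signs, we obtain the exact bias:

$$c-\mathrm E\,\tilde c=\int_1^\infty\Big(\frac{AB}z\Big)^T\sigma\Big(\frac AB\Big)\frac{dz}z-\int_0^1\Big(\frac{AB}z\Big)^T\sigma\Big(\frac BA\Big)\frac{dz}z, \tag{16}$$

where $\sigma(x)=\frac12+\sum_{j=1}^T(-1)^jb_jx^j$.

On $[0,1]$ the terms $b_jx^j$ decrease in $j$, so $\sigma\le\frac12$. On the unit circle,

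$$\operatorname{Re}\sigma(e^{it})=\frac{(2-2\cos t)^T}{2\binom{2T}T}\ge0,$$

so $\sigma\ge0$ on $[0,1]$ by the minimum principle. Both integrals in (16) thus lie in $[0,\frac12K\Delta^{T-1}]$, which proves (7).

**(b)** Let $q$ be supported on $\{1,R\}$. As in A.1, the mean of the estimate of $\ln Z$, divided by $\ln R$, has the form

$$\ell_R+U_R(1/Z)+V_R(Z/R),$$

where $U_R$ and $V_R$ are polynomials of degree at most $T$ without constant term.

Fix $x\in(0,1)$ and let $R\to\infty$. Both for $Z=1/x$ and for $Z=Rx$, we have $\Delta\to1-x$ and $K/\ln R\to1-x$. The target $\ln Z/\ln R$ tends to $0$ in the first case and to $1$ in the second.

Take $T+1$ distinct values of $x$ in each case. The linear map from $(\ell_R,U_R,V_R)$ to the resulting $2T+2$ scaled means converges to an injective map. These means are bounded by assumption, so the coefficients are bounded. They converge along a subsequence to some $(\ell,U,V)$.

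The limits of the scaled bias in the two cases are $\ell+U(x)$ and $\ell-1+V(x)$. Both are polynomials of degree at most $T$, bounded in absolute value by a multiple of $(1-x)^T$ on $(0,1)$. They must therefore equal $\ell(1-x)^T$ and $(\ell-1)(1-x)^T$. One of $|\ell|$ and $|\ell-1|$ is at least $\frac12$. Choosing $x=1-\Delta_0$ finishes the proof. ∎

### A.3 Proof of Theorem 3

We use a local limit estimate.

**Lemma 1.** *Let $\beta_i$ be independent Bernoulli variables with means $h_i$. Let $\mathbf a_i\in\mathbb Z^d$ satisfy $|\mathbf a_i|\le M$ and $\sum h_i\mathbf a_i\in\mathbb Z^d$. Put $\mathbf W=\sum(\beta_i-h_i)\mathbf a_i$ and $V=\sum h_i(1-h_i)$. Suppose that the characteristic function of $\mathbf W$ obeys $|\chi(\mathbf t)|\le e^{-\kappa V|\mathbf t|^2}$ on $[-\pi,\pi]^d$. Then, for large $V$, $P(\mathbf W=0)\ge V^{-d/2}/C$, and both*

$$|P(\mathbf W=\mathbf v)-P(\mathbf W=0)|\quad\text{and}\quad\int_{[-\pi,\pi]^d}|\mathbf t|\,|\operatorname{Im}\chi(\mathbf t)|\,d\mathbf t$$

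*are at most $CV^{-d/2-1}$. Here $\mathbf v\in\mathbb Z^d$, and the constants depend only on $d,M,\kappa,\mathbf v$.*

*Proof.* The function $\ln(1-h+he^{is})-ihs$ vanishes at $0$ together with its derivative, and its second derivative there is real. For $|s|\le1$, its third derivative is bounded by $h(1-h)/\cos^3(1/2)$. Hence $|\arg\chi(\mathbf t)|\le CV|\mathbf t|^3$ for $|\mathbf t|\le1/M$. It follows that

$$|\operatorname{Im}\chi(\mathbf t)|\le CV|\mathbf t|^3e^{-\kappa V|\mathbf t|^2}$$

on the whole cube, the bound being trivial for $|\mathbf t|>1/M$ and $V\ge1$. This bounds the stated integral. It also bounds the difference of probabilities, which equals

$$(2\pi)^{-d}\int\big[(\cos(\mathbf t\cdot\mathbf v)-1)\operatorname{Re}\chi+\sin(\mathbf t\cdot\mathbf v)\operatorname{Im}\chi\big]\,d\mathbf t.$$

For the lower bound, $\operatorname{Re}\chi\ge1-\frac12M^2V|\mathbf t|^2\ge\frac12$ when $|\mathbf t|\le1/(M\sqrt V)$, and $\operatorname{Re}\chi\ge0$ when $|\mathbf t|\le V^{-1/3}/C$. The rest of the cube contributes $O(\exp(-V^{1/3}/C'))$. ∎

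For any such sum, $|1-h+he^{is}|^2=1-2h(1-h)(1-\cos s)$ gives

$$|\chi(\mathbf t)|\le\exp\Big(-\sum_ih_i(1-h_i)\big(1-\cos(\mathbf t\cdot\mathbf a_i)\big)\Big). \tag{17}$$

Now write $z=e^\tau$, $h_i(\tau)=f_i/(f_i+z)$ and $V(\tau)=\sum h_i(1-h_i)$. The probability that $\sum\beta_i=k$ is

$$\pi_k(\tau)=\frac{e_kz^{2T-k}}{\prod_i(z+f_i)}.$$

At $\hat\tau=-\hat c$, the mean of $\sum\beta_i$ is $T$ by Eq. (1). By (17), Lemma 1 applies with $a_i=1$ and $\kappa=2/\pi^2$. With $\hat V=V(\hat\tau)$, it yields

$$\hat Ze^{\hat c}=\frac{T+1}T\,\frac{\pi_{T+1}(\hat\tau)}{\pi_T(\hat\tau)}=1+O(1/\hat V).$$

Since $\frac1{2\pi}\int_{-\pi}^\pi t\sin(jt)\,dt=(-1)^{j+1}/j$, it also yields

$$D(e^{\hat\tau})-\hat\tau=\frac1{2\pi\,\pi_T(\hat\tau)}\int_{-\pi}^\pi t\operatorname{Im}\chi(t)\,dt=O(1/\hat V).$$

It remains to move the argument of $D$. By (12),

$$\Big|\frac{dD}{d\tau}\Big|=\frac{\prod_i|1-2h_i|}{\pi_T(\tau)}\le\frac{e^{-2V(\tau)}}{\pi_T(\tau)}.$$

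We have $(\ln\pi_T)'(\hat\tau)=0$, $(\ln\pi_T)''=-V$ and $|V'|\le V$. For $|\tau-\hat\tau|\le\frac12$, the last bound is therefore at most

$$C\sqrt{\hat V}\exp\big(-2e^{-1/2}\hat V+e^{1/2}\hat V/8\big)\le C\sqrt{\hat V}e^{-\hat V}.$$

It is known that $\sqrt T(\hat c-c)\to N(0,1/H-2)$ (Bennett, 1976; Gutmann & Hyvärinen, 2010, Theorem 3 with $\mathbf g=1$). Hence $\hat V/T\to H>0$ in probability, and $|\ln Z-\hat\tau|\le\frac12$ with probability tending to one. This proves the claim for $\hat Z$ and shows that $D(Z)=-\hat c+O_P(1/T)$. Eq. (15) then gives the claim for $\tilde c$. ∎

### A.4 Proof of Theorem 4 and Corollary 1

Blackwell (1953) proved that, if one pair of distributions has at least the Bayes error of another for every prior, then a Markov kernel maps the latter pair to the former. Passing from the observations to $f$ preserves Bayes errors. So (8) provides a kernel taking $p$ to $p'$ and $q$ to $q'$.

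Applied independently to each pooled point, this kernel takes $P_k$ to $P_k'$ for every $k$. Under the resulting coupling of $P_T$ and $P_T'$, the ratio $dP_{T+j}'/dP_T'$ is a conditional mean of $dP_{T+j}/dP_T$. Theorem 4 follows from Eq. (6) and Jensen's inequality.

For the corollary, write $p=(1-\Delta)m+\Delta\bar p$ and $q=(1-\Delta)m+\Delta\bar q$, where $m$ is the normalized minimum of $p$ and $q$. Thus $(p,q)$ is the image under a kernel of the *erasure pair*, in which a point shows its label with probability $\Delta$ and is blank otherwise.

For the erasure pair, the pooled sample amounts to the two numbers of visible labels, and

$$P_k=\mathrm{Bin}(k,\Delta)\otimes\mathrm{Bin}(2T-k,\Delta).$$

Under $P_T$, write these numbers as $T-L$ and $T-L'$. The likelihood ratio of $P_{T+1}$ to $P_T$ is

$$\frac{(T+1)(1-\Delta)}{L+1}\cdot\frac{L'}{T(1-\Delta)}, \tag{18}$$

and $P_{T+1}$ has singular mass $\Delta^{T+1}$. The right side of (9) is therefore the $\varphi$-divergence of $P_{T+1}$ from $P_T$ for this pair. Data processing shows that it is an upper bound.

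To approach it, flip each visible label with probability $\varepsilon$. The resulting pairs have a common support and distance below $\Delta$. Let $\varepsilon\to0$ and use the lower semicontinuity of $\varphi$-divergences on a finite set. ∎

### A.5 Proof of Corollary 2

Let $\|\cdot\|$ be the $L^1$ norm of a signed measure. The second factor in (18) has mean one and variance $\Delta/\lambda$. So $\|\mathrm{Bin}(T-1,\Delta)-\mathrm{Bin}(T,\Delta)\|\le\sqrt{\Delta/\lambda}$, and the same bound holds for the pair $T,T+1$. The triangle inequality and data processing give $\|P_{T+1}-P_T\|\le2\sqrt{\Delta/\lambda}$, which is (10).

For (11), multiply signed measures on multisets by taking the union of independent draws. This product is commutative, the norm is submultiplicative, and $P_k=p^kq^{2T-k}$. Put $\delta=(p-q)/2$. Then $\|\delta\|=\Delta$, and (10) at sample size $t$ implies

$$\|\delta\,(pq)^t\|\le\big(t(1-\Delta)\big)^{-1/2}. \tag{19}$$

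We use the central difference identity

$$\sum_{j\ne0}\frac{(-1)^{j+1}b_j}jx^j=\frac{x-x^{-1}}2\sum_{i=0}^{T-1}\frac{(-1)^i\,(i!)^2}{(2i+1)!}\,(x-2+x^{-1})^i.$$

To verify it, note that both sides are combinations of $x^{-T},\dots,x^T$ that equal $\ln x+O((x-1)^{2T+1})$. The right side is a truncation of Stirling's central difference series. The left side vanishes at $1$, and $x$ times its derivative is $1-(2-x-x^{-1})^T/\binom{2T}T$.

Substitute $x=p/q$ formally and multiply by $(pq)^T$. By Eq. (6) and $4^i(i!)^2\le(2i+1)!$,

$$\mathrm E\,|D(Z)-\ln Z|=\Big\|\sum_{j\ne0}\frac{(-1)^{j+1}b_j}jP_{T+j}\Big\|\le2\sum_{i=0}^{T-1}\big\|\delta^{2i+1}(pq)^{T-1-i}\big\|.$$

If $i>T/2-1$, the norm is at most $\Delta^T\le e^{-\lambda}$. Otherwise, let $k=\min\{2i+1,\lfloor\lambda/16\rfloor\}$, and apply (19) to $k$ factors with $t=\lfloor T/(2k)\rfloor\ge T/(4k)$. The norm is then at most

$$(4k/\lambda)^{k/2}\le\min\big\{2^{-k},\ 2^{2-k}\sqrt{k/\lambda}\big\}.$$

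The terms with $k=2i+1$ sum to $O(\lambda^{-1/2})$. Each remaining term is at most $2e^{-\lambda/24}$. Adding (15) proves (11). ∎

### A.6 Proof of Theorem 5

Suppose that $k$ of the $2T$ points are data. Relative to a pool of pure noise and counting measure on $\{\mathbf s:s_d=k\}$, the pooled points and $\mathbf S$ have joint density $N(\mathbf s)e^{\theta^\star\cdot\mathbf s}/\binom{2T}k$. Cancelling $N(\mathbf s)$ where it is positive and shifting $\mathbf s$ by $\mathbf v$ gives

$$\mathrm E\,R_{\mathbf v}=e^{\theta^\star\cdot\mathbf v}\,P\big(N(\mathbf S+\mathbf v)>0\big),$$

where the probability is taken with $k=T-v_d$.

Write $\mathbf v=\sum_{\mathbf u}k_{\mathbf u}\mathbf a(\mathbf u)$ with fixed integers $k_{\mathbf u}$. If both the data and the noise contain each $\mathbf u$ at least $|k_{\mathbf u}|$ times, relabelling points produces a subset with sum $\mathbf S+\mathbf v$. This condition fails with exponentially small probability, which proves the first claim.

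For the second, let $h_i$ be the posterior probabilities fitted by NCE. Its score equation is $\sum_ih_i\mathbf a_i=\mathbf S$. In the notation of Lemma 1, $P(\mathbf W=\mathbf s-\mathbf S)\propto N(\mathbf s)e^{\hat\theta\cdot\mathbf s}$, so

$$b_{v_d}R_{\mathbf v}=e^{\hat\theta\cdot\mathbf v}\,\frac{P(\mathbf W=-\mathbf v)}{P(\mathbf W=0)}.$$

The objective is concave with a unique population maximizer, so $\hat\theta$ is consistent. With probability tending to one, the $h_i$ are thus bounded away from $0$ and $1$, and every state makes up at least a fixed positive fraction of the pool. Because the $\mathbf a(\mathbf u)$ generate $\mathbb Z^d$, the sum $\sum_{\mathbf u}(1-\cos(\mathbf t\cdot\mathbf a(\mathbf u)))$ is at least a positive multiple of $|\mathbf t|^2$ on the cube.

By (17), Lemma 1 applies with $V$ of order $T$. The ratio of probabilities is therefore $1+O_P(1/T)$. Since $b_{v_d}=1+O(1/T)$, the claim follows. ∎

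## References

Andrieu, C., & Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs. *Annals of Applied Probability*, 26.

Balle, B., Bell, J., Gascón, A., & Nissim, K. (2019). The privacy blanket of the shuffle model. *Proc. CRYPTO*.

Bennett, C. (1976). Efficient estimation of free energy differences from Monte Carlo data. *Journal of Computational Physics*, 22.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Block, A., & Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Chehab, O., Gramfort, A., & Hyvärinen, A. (2022). The optimal noise in noise-contrastive learning is not what you think. *Proc. UAI*.

Feldman, V., McMillan, A., & Talwar, K. (2021). Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *Proc. FOCS*.

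Gail, M., Lubin, J., & Rubinstein, L. (1981). Likelihood calculations for matched case-control studies and survival studies with tied death times. *Biometrika*, 68.

Grassberger, P. (1988). Finite sample corrections to entropy and dimension estimates. *Physics Letters A*, 128.

Gutmann, M., & Hyvärinen, A. (2010). Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *Proc. AISTATS*.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., & Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *Journal of the Royal Statistical Society B*, 65.

Meng, X.-L., & Wong, W. (1996). Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statistica Sinica*, 6.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

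Midzuno, H. (1951). On the sampling system with probability proportionate to sum of sizes. *Annals of the Institute of Statistical Mathematics*, 3.

Neal, R. (2005). Estimating ratios of normalizing constants using linked importance sampling. arXiv:math/0511216.

Riou-Durand, L., & Chopin, N. (2018). Noise contrastive estimation: Asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Rischard, M., Jacob, P., & Pillai, N. (2018). Unbiased estimation of log normalizing constants with applications to Bayesian cross-validation. arXiv:1810.01382.

Roy, J., & Mitra, S. (1957). Unbiased minimum variance estimation in a class of discrete distributions. *Sankhyā*, 18.
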